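# A Short Proof of the 3.5912 Approximation Ratio for the Minimum Latency Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *minimum latency problem*, a traveler leaves a fixed root and visits $n$ points of a metric space, aiming to minimize the sum of the arrival times. Goemans and Kleinberg obtained approximation ratios of 21.55 for general metrics and $\gamma<3.5912$ for weighted trees, where $\gamma\ln\gamma=\gamma+1$. Chaudhuri, Godfrey, Rao, and Talwar later reached $\gamma$ for general metrics.

We give a short, self-contained proof that the ratio $\gamma$ is achievable in deterministic polynomial time in every metric space with rational distances. This contains both bounds of Goemans and Kleinberg. The proof rests on an induction on the number of vertices, the inequality $|z|\le z^2$ for integers, and one integral.

## 1 Introduction

An instance of the *minimum latency problem* (MLP) is a finite metric space $V$, consisting of a root $r$ and $n\ge1$ other points, with rational distances $c(u,v)$. A tour starts at $r$ and visits every point. The *latency* of a point is the distance covered up to its first visit. We seek a tour with the least total latency, and write $\mathrm{OPT}$ for this minimum. Throughout, $\gamma=3.59112\ldots$ is the solution of $\gamma\ln\gamma=\gamma+1$.

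The first constant ratio, 144, is due to Blum et al. [3]. Goemans and Kleinberg [7] lowered it to 21.55, or to 10.78 using Garg's algorithm [6], and obtained $\gamma$ on weighted trees. Archer, Levin, and Williamson [1] reached $2\gamma$ in general metrics, and Chaudhuri et al. [4] reached $\gamma$. To our knowledge this is still the best general ratio; on trees, Sitters [12] has given an approximation scheme.

Our contribution is a simpler proof of the ratio $\gamma$ for general metrics (Theorem 6), and hence of the main result of [7]. The ratio itself is not new. The proof uses no result from the papers cited.

### 1.1 Overview.

We keep the plan of [3, 7]: find a collection of partial tours, then concatenate some of them, chosen by a shortest-path computation. As in [1], the partial tours come from trees that pay a penalty for each point they miss. As in [4], these trees are compared with *paths*, since an initial piece of the optimum tour is a path.

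The proof of 21.55 in [7] relies on a linear programming relaxation, its parsimonious property, and the analysis of Christofides's heuristic against that relaxation. The proofs in [1, 4] rely on the primal-dual algorithm of Goemans and Williamson [8]. Post and Swamy [11] find the trees by packing arborescences. The simplest earlier route that we know uses the subroutine of Dezfuli, Friggstad, Post, and Swamy [5]. That route has three parts, and we shorten each.

*Finding the trees.* The subroutine of [5] works in a directed graph. It subtracts a separate amount at each vertex, then contracts a zero-cost cycle or bypasses a zero-penalty vertex. We borrow these operations but subtract the same amount everywhere. The graph then stays undirected, only single edges are contracted, and no arborescences are needed (Theorem 5).

*Controlling their sizes.* No penalty need produce a tree of a prescribed size. The established remedy is to search for two trees that bracket the size, interpolate a "phantom" tree between them, and prove that a shortest path uses only corners of the resulting convex envelope; see [1] and [11, Theorem 2.1 and Corollary 3.3]. We fix a list of penalties in advance and replace all three steps by one computation (Lemma 2). This is the main simplification.

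*Bounding the shortest path.* Goemans and Kleinberg construct a path from a randomly shifted geometric sequence of lengths. We apply their averaging idea to the number of unvisited points, a quantity that also decreases geometrically in the scheme of Arora and Karakostas [2]. The argument becomes a single telescoping integral (Theorem 3).

Section 2 builds the tour from the trees, and Section 3 finds the trees.

## 2 From Trees to Tours

Trees and paths lie in the complete graph on $V$; every tree contains $r$, and every path starts at $r$. For a tree or path $H$, let $c(H)$ be its length and $m(H)$ the number of points it misses.

**Definition 1** *For $\lambda>0$, a tree $T$ is a $\lambda$-tree if $c(T)+\lambda m(T)\le c(P)+\lambda m(P)$ for every path $P$.*

Fix an optimum tour. For $0\le j<n$, let $\ell_j$ be the latency of the point after which exactly $j$ points remain unvisited, so that $\mathrm{OPT}=\sum_j\ell_j$. The tour up to that point gives a path of length at most $\ell_j$ that misses $j$ points. Hence every $\lambda$-tree $T$ satisfies

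$$c(T)+\lambda m(T)\le \ell_j+\lambda j\qquad(0\le j<n).\tag{1}$$

To make a *round* of a tree $T$, double its edges to form a closed walk from $r$ of length $2c(T)$. Follow this walk in whichever direction gives the smaller total latency to the points it visits for the first time.

Let $\delta$ and $\Delta$ be the smallest and largest distances between distinct points. The algorithm is as follows.

(i) Let $\Lambda$ be the geometric progression with first term $\delta/(2n)$ and ratio $1+1/(2n)$, ending with its first term greater than $n\Delta$. Find a $\lambda$-tree $T_\lambda$ for each $\lambda\in\Lambda$.

(ii) Form a directed graph $G$ on $\{0,1,\ldots,n\}$. For every vertex $i$ and every tree $T$ found in (i), include an arc from $i$ to $m(T)$, labeled $T$, of length
$$(i+m(T))\,c(T).$$
Arcs with $m(T)\ge i$ are included too.

(iii) Find a shortest path from $n$ to $0$ in $G$.

(iv) Make a round of each tree labeling this path, in order. Output the resulting tour, shortcutting repeated visits.

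Let $\psi(i)$ be the distance from $i$ to $0$ in $G$. The last penalty in $\Lambda$ exceeds $n\Delta\ge\ell_0$. By (1) with $j=0$, its tree misses no point and has length at most $\ell_0$. Thus the path in (iii) exists, and

$$\psi(0)=0,\qquad \psi(i)\le i\,\ell_0.\tag{2}$$

The last tree on that path misses no point, so the output is a tour.

**Lemma 1** *The output has total latency at most $\psi(n)$.*

*Proof.* Shortcuts increase no latency, so we ignore them. Consider the round belonging to an arc from $i$ to $m(T)$ labeled $T$. Suppose that $a$ points are unvisited before the round and $b$ after it. Then $b\le m(T)$. Also $a\le i$, because $i$ is either $n$ or the number of points missed by the preceding tree.

During the round, $b$ points wait $2c(T)$ each. A point reached at time $t$ in one direction is reached by time $2c(T)-t$ in the other, so the other $a-b$ points wait at most $c(T)$ on average. The round therefore contributes at most
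$$2b\,c(T)+(a-b)\,c(T)=(a+b)\,c(T)\le(i+m(T))\,c(T)$$
to the total latency. This is the length of its arc. ∎

The next lemma says that distances in $G$ behave as if, for every $j$, we had found a tree of length $\ell_j$ missing exactly $j$ points.

**Lemma 2** *For all integers $0\le j\le i\le n$ with $j<n$,*
$$\psi(i)\le\psi(j)+(i+j)\,\ell_j.\tag{3}$$

*Proof.* The case $j=0$ is (2), so let $j\ge1$. Take a shortest path from $j$ to $0$ in $G$, and let $s$ be the length of the tree labeling its first arc. Every vertex $k$ has an outgoing arc with the same label and the same head. Substituting that arc for the first one gives

$$\psi(k)\le\psi(j)+(k-j)s\qquad(0\le k\le n).\tag{4}$$

We have $\delta\le\ell_j+s\le2n\Delta$ and $2\le i+j\le2n$. So the inequality $(i+j)\lambda\le\ell_j+s$ holds for the first term of $\Lambda$ and fails for the last. Let $\lambda$ be the largest term for which it holds. Since it fails for $(1+\frac1{2n})\lambda$,
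$$\varepsilon:=\ell_j+s-(i+j)\lambda\quad\text{satisfies}\quad0\le\varepsilon\le\lambda.$$

Write $m(T_\lambda)=j+z$. By (1), $c(T_\lambda)\le\ell_j-\lambda z$. Leave $i$ by the arc labeled $T_\lambda$, and apply (4) at its head:

$$\begin{aligned}
\psi(i)&\le(i+j+z)\,c(T_\lambda)+\psi(j+z)\\
&\le(i+j+z)(\ell_j-\lambda z)+\psi(j)+zs\\
&=\psi(j)+(i+j)\,\ell_j+\varepsilon z-\lambda z^2.
\end{aligned}$$

Since $z$ is an integer, $\varepsilon z\le\lambda|z|\le\lambda z^2$. ∎

What remains is a statement about numbers. It is Theorem 3 of [7] in different notation.

**Theorem 3** *Let $\ell_0,\ldots,\ell_{n-1}$ be any nonnegative numbers, and let $\psi:\{0,\ldots,n\}\to\mathbb R$ satisfy $\psi(0)=0$ and (3). Then*
$$\psi(n)\le\gamma\sum_{j=0}^{n-1}\ell_j.$$
*No constant smaller than $\gamma$ has this property for all $n$.*

Together with Lemmas 1 and 2, this gives the performance guarantee.

**Corollary 4** *For any choice of $\lambda$-trees in step (i), the output has total latency at most $\gamma\cdot\mathrm{OPT}$.*

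*Proof of Theorem 3.* Extend $\psi$ to real $y\ge0$ by $\psi(y)=\psi(\min\{n,\lfloor y\rfloor\})$. It vanishes on $[0,1)$, so the integrals below are finite. For $0<y<n$, apply (3) with $j=\lfloor y\rfloor$ and $i=\min\{n,\lfloor\gamma y\rfloor\}$. As $i+j\le(\gamma+1)y$, we get
$$\frac{\psi(\gamma y)-\psi(y)}{y}\le(\gamma+1)\,\ell_{\lfloor y\rfloor}.$$
Integrate over $0<y<n$. The right side gives $(\gamma+1)\sum_j\ell_j$, and the left side gives
$$\int_0^{\gamma n}\frac{\psi(y)}y\,dy-\int_0^{n}\frac{\psi(y)}y\,dy=\int_n^{\gamma n}\frac{\psi(n)}y\,dy=\psi(n)\ln\gamma.$$
The bound follows from $\gamma+1=\gamma\ln\gamma$.

The last assertion plays no part in the algorithm, and we adapt the example of [7]. The inequality $\ln(x/\gamma)\le x/\gamma-1$ gives $\gamma\ln x\le1+x$ for $x>0$. Hence (3) holds for $\psi(0)=0$, $\ell_0=2$, and $\psi(i)=\gamma\ln i$, $\ell_j=1/j$ for $i,j\ge1$. For these values, $\psi(n)/\sum_j\ell_j\to\gamma$ as $n\to\infty$. ∎

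## 3 General Metric Spaces

We now show how to find a $\lambda$-tree. For the sake of the induction, we drop the triangle inequality, allow unequal penalties, and compare against walks rather than paths.

Consider a complete undirected graph on a vertex set $V$ with root $r$, edge lengths $c(u,v)\ge0$, and penalties $\pi(v)\ge0$ for $v\ne r$. Trees contain $r$ and walks start at $r$. The *value* of a tree or walk is its length plus the penalties of the vertices it misses. A walk pays for an edge each time it uses it.

The following statement is known [5, 11], and goes back to [4]. The proof is a symmetric version of the recursion in [5]. Its uniform subtraction corresponds to the uniform growth of dual variables in [8, 10]; Gutner [9] has also treated prize-collecting trees by subtracting weights and recursing.

**Theorem 5** *Given nonnegative rational lengths and penalties, one can find in polynomial time a tree whose value is at most that of every walk.*

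*Proof.* We use induction on $|V|$. If $V=\{r\}$, return the one-vertex tree.

Otherwise, let $\theta$ be the smallest of all the edge lengths and penalties, and subtract $\theta$ from each of them. A tree on $k$ vertices pays for $k-1$ edges and $|V|-k$ penalties, so its value falls by exactly $(|V|-1)\theta$. A walk through $k$ distinct vertices takes at least $k-1$ steps, so its value falls by at least as much. It therefore suffices to solve the new instance, in which some edge length or penalty is zero.

We construct an instance with one vertex fewer such that

(a) every walk yields a walk of no greater value in the smaller instance, and

(b) every tree in the smaller instance yields a tree of no greater value in the present one.

Applying (b) to the tree given by induction then completes the step. There are two cases.

(i) *Some edge $uv$ has length zero*, say with $v\ne r$. Merge $v$ into $u$. Each edge $ux$ gets length $\min\{c(u,x),c(v,x)\}$, and if $u\ne r$ then $u$ gets penalty $\pi(u)+\pi(v)$.

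For (a), rename $v$ as $u$ and drop the steps between them. The merged penalty is paid only if the walk missed both vertices. For (b), a tree that avoids $u$ is left unchanged. In a tree that contains $u$, replace each edge $ux$ by the shorter of $ux$ and $vx$, and add the free edge $uv$.

(ii) *Some vertex $v\ne r$ has penalty zero.* Delete $v$, and give each remaining edge $xy$ the length $\min\{c(x,y),\,c(x,v)+c(v,y)\}$.

For (a), replace each passage $x,v,y$ by the step $xy$, or by no step if $x=y$, and drop a final step into $v$ if there is one. For (b), replace each shortened edge $xy$ by $xv$ and $vy$. The resulting graph is connected, is no longer than the tree, and contains all its vertices. Take any spanning tree of it.

Each level of the recursion takes $O(|V|^2)$ arithmetic operations. After clearing denominators, all lengths and penalties are nonnegative integers, and neither the largest length nor the total penalty ever increases. So the running time is polynomial. ∎

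**Theorem 6** *There is a deterministic polynomial-time $\gamma$-approximation algorithm for the MLP in every metric space with rational distances. In particular, the ratios 21.55 for general metrics and $\gamma<3.5912$ for weighted trees are achievable.*

*Proof.* Theorem 5, with every penalty equal to $\lambda$, produces a $\lambda$-tree. The progression $\Lambda$ has $O(n\log(2n\Delta/\delta))$ terms, each a rational number of polynomial size. Hence step (i) takes polynomial time. The graph $G$ has $(n+1)|\Lambda|$ arcs, all of nonnegative length, so the remaining steps do too. Corollary 4 gives the ratio. ∎

The number of penalties can also be made polynomial in $n$ alone. In Lemma 2, the quantity $\ell_j+s$ is a sum of at most $2n$ distances, so it lies in $[d,2nd]$ for some distance $d$. It therefore suffices to use, for each distance $d$ between distinct points, the progression of step (i) with $d$ in place of both $\delta$ and $\Delta$.

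## 4 Conclusion

One elementary algorithm gives both approximation bounds of Goemans and Kleinberg, with the ratio $\gamma$ in each case. It needs no separate treatment of tree metrics, and it never has to find a tree of a prescribed size.

By the last assertion of Theorem 3, the inequalities (3) alone cannot give a constant ratio below $\gamma$. One source of slack is that a round pays twice for every edge of its tree, while Theorem 5 credits a walk with only one step for each new vertex. It would be interesting to know whether these two losses can be played against each other.
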